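# An Architecture-Free Strong Lottery Ticket Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) asserts that pruning a random network can replace training. Existing proofs rebuild a target inside a wider, usually deeper network, and each architecture needs its own construction. We prove a form of the SLTH that assumes nothing about the architecture. Suppose each weight is updated with its own noise, under signals that may depend on the data and on all other weights. We show that every network trained in this way has *exactly* the law of a subnetwork of an untrained network of the same shape if and only if this holds for each weight alone. The proof uses a potential function built from ranks of generic tensors. In particular, for every architecture and loss, pruning random signs is at least as good as optimal ternary training of a random half of the weights. Likewise, clipped Langevin training of a randomly thinned network produces a subnetwork of a Gaussian initialization, however long it runs. We also derive a Subset-Sum theorem in normed spaces. It gives equivariant tickets for dense targets with arbitrary locally Lipschitz nonlinearities, using one extra linear layer, or none if the first nonlinearity is analytic.

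## 1 Introduction

A network can be fitted to a task by changing its weights or by deleting some of them. Frankle and Carbin (2019) found that random networks contain sparse subnetworks that train well in isolation. Zhou et al. (2019) and Ramanujan et al. (2020) then found subnetworks that need no training at all, now called strong lottery tickets (SLTs).

Their existence has been proved one architecture at a time: for dense networks (Malach et al., 2020; Pensia et al., 2020; Orseau et al., 2020), for CNNs (da Cunha et al., 2022), and for attention (Otsuka et al., 2025). Ferbach et al. (2023) treated all equivariant networks with a pointwise ReLU, at twice the depth $l$ of the target. They left open the cases of other nonlinearities and of depth $l+1$.

The experiments, however, prune standard architectures without adding layers, and with no more than a constant factor of extra weights. Is there a reason why pruning can replace training that does not depend on the architecture?

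**Present Work.** We give such a reason. Theorem 1 characterizes the training rules whose output is always a subnetwork of a random initialization, and the criterion involves only one weight at a time. Theorem 2 turns it into an exact formula for the overparametrization. The following statements hold for every architecture, dataset and loss.

- With $q$ nonzero weight values, pruning matches optimal training of a random $1/q$ fraction of the weights. The factor $q$ is optimal (Corollary 1).
- Real-valued solutions that tolerate weight noise are present at initialization, at a cost independent of width and depth (Corollary 2).
- Langevin dynamics with drift clipped at a small level $\kappa$, run on a random $1-O(\kappa)$ fraction of the weights, outputs an untrained subnetwork (Corollary 3).

These results compare pruning with the training of a *randomly thinned* network. A counting argument rules out matching all dense full-precision targets of the same shape (Pensia et al., 2020). For dense targets we allow extra width, and answer both questions of Ferbach et al. in Theorem 4 and Corollary 4.

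## 2 Background and Related Work

**Notation and Convention.** An architecture is any map from weights $\theta\in\mathbb R^P$ to functions. The random initialization $g$ has independent entries $g_i\sim\gamma_i$. We write $\theta\preceq g$, and call $\theta$ a *subnetwork* of $g$, if $\theta_i\in\{0,g_i\}$ for all $i$. For measures, $\mu\le\nu$ means $\mu(B)\le\nu(B)$ for all Borel sets $B$. The letters $c,C$ denote positive universal constants, and $\epsilon,\delta\in(0,1/2]$.

**Equivariance.** Following Ferbach et al. (2023), we take the weights of a $G$-equivariant layer to be its coefficients in a basis of equivariant linear maps. Every subnetwork is then exactly equivariant.

**Related Work on Strong Lottery Tickets.** The logarithmic bounds of Pensia et al. (2020) rest on the Subset-Sum theorem of Lueker (1998). Later work covers depth $l+1$ with many pointwise activations (Burkholz, 2022), binary weights (Sreenivasan et al., 2022), sparsity (Natale et al., 2024) and quantization (Kumar and Natale, 2026). All of these results use the layer structure of the network.

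Random thinning is a standard way to shrink an architecture, and it is competitive with narrowing it (Golubeva et al., 2021; Liu et al., 2022). Gadhikar et al. (2023) prove that thinned ReLU networks represent dense ones, given logarithmic extra width and one extra layer.

**Related Work on Couplings.** Special cases of Theorem 1 are known in other language. For dense random signs, Corollary 1 is equivalent to the Sauer–Shelah lemma in the form of Pajor (1985). For general $q$ it follows from the coupling of McDiarmid (1980), as used for coloured graphs by Ferber and Krivelevich (2016). The closest recent result is the domination theorem of Martineau et al. (2025).

In those results all choices are made once, after the randomness is revealed. Theorem 1 allows any number of alternating rounds of choice and noise, with no loss in the constant. Our proof borrows the use of dimension counting from Frankl and Pach (1983), and that of generic vectors from algebraic shifting (Kalai, 2002).

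## 3 SLT for General Architectures

We separate training into a local update rule and a trainer that steers it.

**Definition 1.** A *training rule* gives each weight $i$ a measurable state space, an initial state $x_i^0$, Markov kernels $K_{i,t}(x,u;\cdot)$ for $0\le t<T$, and a measurable real read-out $\pi_i$. The *signal* $u$ ranges over a countable set, such as the rationals.

In round $t$, a *trainer* chooses signals $u_1^t,\dots,u_P^t$ as measurable functions of all states so far and of an independent random seed. The new states $x_i^{t+1}\sim K_{i,t}(x_i^t,u_i^t;\cdot)$ are then drawn independently. The trained weights are $\theta_i=\pi_i(x_i^T)$. A *solo trainer* for weight $i$ looks only at that weight.

The architecture, data, loss and optimizer are all part of the trainer. In noisy gradient descent, for example, the signal is a partial derivative.

**Overparametrization.** To *thin* a rule at rate $p$, add a first round in which each weight survives independently with probability $p$. The other weights are fixed at zero, and the trainer sees which ones survive. The source $g$ then has $1/p$ times as many weights as the trained network has on average.

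**Challenges in Adapting Proof Techniques.** With no layers or sums to work with, Subset-Sum does not apply. One might instead keep weight $i$ whenever $g_i$ agrees with its trained value. This is circular, because the trained values depend on which weights are kept. With several rounds, the choices made for each weight also depend on the noise of all the others.

### 3.1 Theoretical Results

> **Theorem 1.** For any training rule and any laws $\gamma_1,\dots,\gamma_P$, the following are equivalent.
>
> (i) For every $i$, every solo trainer and every Borel set $B\subset\mathbb R\setminus\{0\}$, we have $\mathbb P(\theta_i\in B)\le\gamma_i(B)$.
>
> (ii) For every trainer, the trained weights $\theta$ can be coupled with $g\sim\gamma_1\otimes\dots\otimes\gamma_P$ so that $\theta\preceq g$ almost surely.

Statement (ii) says that some randomized pruning of $g$ has exactly the law of the trained network. Accuracy, sparsity, robustness and generalization therefore all transfer. For every Borel set $A$ of acceptable weight vectors,

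$$\mathbb P(g\text{ has a subnetwork in }A)\ \ge\ \mathbb P(\theta\in A). \tag{1}$$

The same holds after any further pruning of $\theta$.

The proof rests on the following lemma. Let $\mathcal C_1,\dots,\mathcal C_P$ be finite sets not containing $0$. For $A\subset\prod_i(\mathcal C_i\cup\{0\})$, let $A^\uparrow$ be the set of $g$ in this product with $a\preceq g$ for some $a\in A$. Let $\delta_v\in\mathbb R^{\mathcal C_i}$ be the unit vector of $v\in\mathcal C_i$, and let $\delta_0$ be the zero vector.

> **Lemma 1.** For every $A$ there is a Borel function $\Psi:\prod_i\mathbb R_{\ge0}^{\mathcal C_i}\to[0,1]$ such that:
>
> (a) $\Psi(\mu_1,\dots,\mu_P)$ is nondecreasing, and is concave in each $\mu_i$ separately;
>
> (b) $\Psi(\delta_{a_1},\dots,\delta_{a_P})=1$ for all $a\in A$;
>
> (c) if each $\mu_i$ has mass at most $1$, then $\Psi(\mu)\le\mathbb P(g\in A^\uparrow)$. Here the $g_i$ are independent, and $g_i$ equals $v$ with probability $\mu_i(v)$ and $0$ with the remaining probability.

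*Proof sketch for Theorem 1.* Discretize the weights. Let $\mu_i(v)$ be the largest probability with which weight $i$ can still be steered to the value $v$. By (a), $\Psi(\mu)$ is a supermartingale under every trainer. Then (b) and (c) give (1), and Hall's theorem gives the coupling.

The difficulty is that $\mu_i$ can have mass above $1$ during training. A ternary weight that survives thinning can reach either sign, so it has mass $2$. At such points the obvious candidate, the multilinear polynomial $\mathbb P(g\in A^\uparrow)$, is no longer monotone. We instead give the value $v$ a list of $N\mu_i(v)$ generic vectors in $\mathbb R^N$, and take the dimension of a sum of tensor products of their spans. Excess mass then only creates linear dependence. The full proofs are in Appendix A. ∎

### 3.2 The Exact Overparametrization

The *envelope* $e_i$ of a rule is the least measure on $\mathbb R\setminus\{0\}$ that dominates the law of $\theta_i$ under every solo trainer. Let $Z_i$ be its mass, which we assume is positive.

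> **Theorem 2.** The rule thinned at rate $p$ satisfies (ii) if and only if $p\,e_i\le\gamma_i$ for all $i$. Hence some initialization works if and only if $1/p\ge\max_iZ_i$, and in that case $\gamma_i=e_i/Z_i$ works.

*Proof.* Away from zero, thinning multiplies each solo law by $p$. So (i) reads $p\,e_i\le\gamma_i$. Comparing total masses gives the second claim. ∎

The optimal initialization $e_i/Z_i$ is the normalized maximum likelihood distribution of Shtarkov (1987).

## 4 SLT for Specific Training Rules

Applying Theorem 1 requires only a computation for one weight. Table 1 lists our instances, which are proved in Appendix B. Each weight may be measured in its own unit, so He and Glorot scalings are included.

| Training rule | Initialization $\gamma_i$ | Thinning rate $p$ |
|---|---|---|
| Ternary weights | random sign | $1/2$ |
| $q$ nonzero values | uniform on these values | $1/q$ |
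| Final noise uniform on $[-s,s]$ | $\mathcal U([-1,1])$ | $s$ |
| Langevin, clipped at $\kappa$ | $\mathcal N(0,1+2\kappa)$ | $e^{-7\kappa}$ |
| Langevin, clipped at $\kappa\ge1$ | $\mathcal N(0,7\kappa^2)$ | $c/\kappa^2$ |

*Table 1: Instances of Theorem 1. No entry depends on the architecture or the task.*

### 4.1 A Case Study with Quantized Networks

Let $Q$ be a set of $q$ nonzero values, let $L:\mathbb R^P\to\mathbb R$ be any loss, and let $S$ contain each weight independently with probability $\rho$. We compare two random variables.

- $\mathrm{Train}(\rho)$ is the least loss of a vector in $(Q\cup\{0\})^P$ supported in $S$.
- $\mathrm{Prune}(\rho)$ is the least loss of a subnetwork of $g$, where $g$ is uniform on $Q^S$ and zero outside $S$.

> **Corollary 1.** In the stochastic order,
> $$\mathrm{Train}(\rho)\ \le\ \mathrm{Prune}(\rho)\ \le\ \mathrm{Train}(\rho/q).$$
> For every $P$ there is a loss for which the second inequality is an equality.

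Thus, as functions of the number of weights, the best losses of ternary training and of pruning random signs differ by at most a factor $2$ in their argument.

### 4.2 SLT for Real-Valued Training

> **Corollary 2.** Let any algorithm receive a network thinned at rate $p$ and return weights $w$ supported on the survivors. Let the $\xi_i$ be independent noise variables, and put $\theta_i=0$ where $w_i=0$. In each of the following cases, with $0<s<1$, there is a coupling with $\theta\preceq g$.
>
> (a) $\gamma_i$ is symmetric, $\theta_i=\operatorname{sign}(w_i)|\xi_i|$ with $\xi_i\sim\gamma_i$, and $p=1/2$.
>
> (b) $\gamma_i=\mathcal U([-1,1])$, $|w_i|\le1-s$, $\theta_i=w_i+\xi_i$ with $\xi_i\sim\mathcal U([-s,s])$, and $p=s$.
>
> (c) $\gamma_i=\mathcal N(0,1)$, $|w_i|\le\beta$, $\theta_i=w_i+\xi_i$ with $\xi_i\sim\mathcal N(0,s^2)$, and $p=s\exp\big(-\frac{\beta^2}{2(1-s^2)}\big)$.

This also bears on the original lottery ticket hypothesis. In large networks, magnitude pruning typically finds trainable tickets only by rewinding to partly trained weights (Frankle et al., 2020). In (1), take $A$ to be the set of sparse vectors from which training in isolation succeeds. If rewound tickets of the thinned network tolerate one of the perturbations above, then equally sparse tickets exist at initialization.

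### 4.3 SLT for Langevin Training

Let each surviving weight start at $\theta_i^0\sim\mathcal N(0,1)$ and follow

$$\theta_i^{t+1}=a\,\theta_i^t+(1-a)\,u_i^t+\sqrt{1-a^2}\;\xi_i^t,\qquad |u_i^t|\le\kappa, \tag{2}$$

where $0<a<1$ and the $\xi_i^t$ are independent standard Gaussians. When $u^t$ is a clipped negative gradient, this is Langevin dynamics with weight decay. Minibatches, momentum and adaptive scaling may all be used to compute $u^t$.

> **Corollary 3.** For every $a$, every $T$ and every trainer, there is a coupling with $\theta^T\preceq g$ in each of the following cases:
>
> (a) $p=e^{-7\kappa}$ and $\gamma_i=\mathcal N(0,1+2\kappa)$;
>
> (b) $\kappa\ge1$, $p=c/\kappa^2$ and $\gamma_i=\mathcal N(0,7\kappa^2)$.

Here nothing is rounded or perturbed after training. Small $\kappa$ still allows large changes in a wide network: with $n$ inputs of unit size and scaling $n^{-1/2}$, the drift can move a pre-activation by about $\kappa\sqrt n$.

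## 5 SLT for Dense Equivariant Targets

### 5.1 Subset-Sum in Normed Spaces

Call $x_1,\dots,x_D$ *$\eta$-dissociated* if $\|\sum_js_jx_j\|>\eta$ for every nonzero $s\in\{-1,0,1\}^D$.

> **Theorem 3.** Let $X$ be a symmetric random vector with law $\mu$ in a separable normed space, and let $z$ be a fixed vector. Suppose that $z=Y_1+\dots+Y_k$ almost surely, for possibly dependent random vectors $Y_j$ whose laws are at most $M\mu$. Suppose also that every $(\epsilon/k)$-dissociated sequence in the support of $\mu$ has length at most $D$. If
> $$n\ge k\,\big\lceil8kM\big(D+\log(k/\delta)\big)\big\rceil,$$
> then with probability at least $1-\delta$, some subset of $n$ independent copies of $X$ has its sum within $\epsilon$ of $z$.

Unlike the multidimensional results of Becchetti et al. (2022) and da Cunha et al. (2023), this needs no Gaussian structure and no density. The proof, in Appendix C, finds a *signed* sum greedily and then removes the signs with Corollary 1.

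### 5.2 General Equivariant Nonlinearities

Let $G$ be any group, and let $E_i,F_i$ be finite-dimensional normed representations of $G$. Let $\mathcal B_i$ be a finite family of equivariant linear maps $F_i\to E_{i+1}$, and let $\sigma_i:E_i\to F_i$ be equivariant. A network of depth $l\ge2$ with $n_0,\dots,n_l$ channels computes

$$y^{i+1}_v=\sum_{u=1}^{n_i}\sum_{b\in\mathcal B_i}\alpha^{(i)}_{u,v,b}\;b\,x^i_u,\qquad x_u^i=\sigma_i(y^i_u)\quad(i\ge1).$$

Its input is $x^0$ and its output is $y^l$. The norm of a stack of channels is the maximum over channels, and inputs satisfy $\|x^0\|\le1$.

Each channel $v$ of the first hidden layer uses a prescribed set of $r$ coefficients, with $r=n_0|\mathcal B_0|$ when the layer is dense. Write $\varphi^v_w(x^0)$ for its value when these coefficients are $w\in[-1,1]^r$.

Fix $R\ge2$ that bounds all $n_i$, all $|\mathcal B_i|$, the operator norms of the maps $b$, all $\|\varphi_w^v(x^0)\|$, and the Lipschitz constant of each $\sigma_i$ on the ball of radius $R+1$. Let $\mathcal F$ be the class of these networks whose coefficients lie in $[-1,1]$ and whose features $x^i,y^i$ have norm at most $R$. Put

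$$k=\Big\lceil C\Big(l\log(lR)+\log\frac1{\epsilon\delta}\Big)\Big\rceil .$$

> **Theorem 4.** Consider a network with the same depth, bases and nonlinearities, with $n_0,\,k_1n_1,\,kn_2,\dots,kn_{l-1},\,n_l$ channels, and with independent $\mathcal U([-1,1])$ coefficients. Assume one of the following.
>
> (a) $\sigma_1$ is a polynomial of degree $\Delta\ge1$, and $k_1\ge\binom{r+\Delta}{\Delta}^Ck$.
>
> (b) $\sigma_1$ is real-analytic, and $k_1\ge(C'k)^{Cr}$, where $C'$ depends only on the architecture of the first layer.
>
> Then with probability at least $1-\delta$, every $f\in\mathcal F$ is within $\epsilon$ of a $G$-equivariant subnetwork, uniformly on the unit ball.

Case (a) includes Clebsch–Gordan products (Kondor et al., 2018). Case (b) includes gated nonlinearities (Weiler et al., 2018). Beyond the first layer, the proof in Appendix D copies channels as in Burkholz (2022). The new step is the first layer, which has no copies of the input to draw on.

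> **Corollary 4.** For arbitrary locally Lipschitz equivariant nonlinearities, the conclusion of Theorem 4 holds with one extra linear layer and $O(k)$ times as many channels in each hidden layer.

*Proof.* Prepend the identity layer to the target, with basis $\{I\}$ and the identity as its nonlinearity. Apply case (a) with $r=\Delta=1$. ∎

## 6 Discussion

Whether pruning can reproduce a training rule in every architecture is decided by one weight at a time. The theory has three limits. First, it proves that masks exist but does not find them efficiently. Second, without assumptions on the architecture the overparametrization is linear in the number of weight values, and Corollary 1 shows that this cannot be improved. Third, the factor $k$ in Theorem 4 grows nearly linearly with depth, and case (b) is exponential in $r$. We do not claim that these last bounds are optimal. The main open question is which trainers admit a coupling that can be sampled efficiently given $g$.

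## References

- Becchetti et al. (2022). On the multidimensional random subset sum problem. arXiv preprint.
- Burkholz (2022). Most activation functions can win the lottery without excessive depth. NeurIPS.
- da Cunha, d'Amore, Natale (2023). Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. NeurIPS.
- da Cunha, Natale, Viennot (2022). Proving the strong lottery ticket hypothesis for convolutional neural networks. ICLR.
- Ferbach, Tsirigotis, Gidel, Bose (2023). A general framework for proving the equivariant strong lottery ticket hypothesis. ICLR.
- Ferber, Krivelevich (2016). Rainbow Hamilton cycles in random graphs and hypergraphs. *Recent Trends in Combinatorics*.
- Frankl, Pach (1983). On the number of sets in a null t-design. *European J. Combin.*
- Frankle, Carbin (2019). The lottery ticket hypothesis. ICLR.
- Frankle, Dziugaite, Roy, Carbin (2020). Linear mode connectivity and the lottery ticket hypothesis. ICML.
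- Gadhikar, Mukherjee, Burkholz (2023). Why random pruning is all we need to start sparse. ICML.
- Golubeva, Neyshabur, Gur-Ari (2021). Are wider nets better given the same number of parameters? ICLR.
- Kalai (2002). Algebraic shifting. *Adv. Stud. Pure Math.*
- Kondor, Lin, Trivedi (2018). Clebsch–Gordan nets. NeurIPS.
- Kumar, Natale (2026). A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860.
- Liu et al. (2022). The unreasonable effectiveness of random pruning. ICLR.
- Lueker (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms*.
- Malach, Yehudai, Shalev-Shwartz, Shamir (2020). Proving the lottery ticket hypothesis: pruning is all you need. ICML.
- Martineau, Poudevigne-Auboiron, Rax (2025). Stochastic domination and lifts of random variables in percolation theory. arXiv:2504.02427.
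- McDiarmid (1980). Clutter percolation and random graphs. *Math. Programming Stud.*
- Natale, Ferré, Giambartolomei, Giroire, Mallmann-Trenn (2024). On the sparsity of the strong lottery ticket hypothesis. NeurIPS.
- Orseau, Hutter, Rivasplata (2020). Logarithmic pruning is all you need. NeurIPS.
- Otsuka et al. (2025). The strong lottery ticket hypothesis for multi-head attention mechanisms. arXiv preprint.
- Pajor (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.
- Pensia, Rajput, Nagle, Vishwakarma, Papailiopoulos (2020). Optimal lottery tickets via SubsetSum. NeurIPS.
- Ramanujan et al. (2020). What's hidden in a randomly weighted neural network? CVPR.
- Shtarkov (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.*
- Sreenivasan, Rajput, Sohn, Papailiopoulos (2022). Finding nearly everything within random binary networks. AISTATS.
- Strassen (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*
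- Weiler, Geiger, Welling, Boomsma, Cohen (2018). 3D steerable CNNs. NeurIPS.
- Zhou, Lan, Liu, Yosinski (2019). Deconstructing lottery tickets. NeurIPS.

## A Proof of the General SLT Theorem

### A.1 Proof of Lemma 1

**Step 1: a rank function.** A *size* for coordinate $i$ is a pair $z_i=(t_i,k_i)$ with $t_i\in\mathbb N$ and $k_i\in\mathbb N^{\mathcal C_i}$. A *configuration* of this size gives each $v\in\mathcal C_i$ a list of $k_i(v)$ vectors in $\mathbb R^{t_i}$. Let $V_{i,v}$ be their span, and let $V_{i,0}=\mathbb R^{t_i}$. Define

$$\mathrm{rk}(z_1,\dots,z_P)=\max\ \dim\sum_{a\in A}V_{1,a_1}\otimes\dots\otimes V_{P,a_P}, \tag{3}$$

where the maximum is over configurations of the given sizes. This number is at most $\prod_it_i$, and it is nondecreasing in each $k_i$.

The dimension in (3) is the rank of a matrix whose entries are polynomials in the chosen vectors. It is maximal wherever a suitable nonzero minor does not vanish. So the optimal configurations form a dense open set.

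**Step 2: superadditivity.** Write $z_{-i}$ for the sizes of the coordinates other than $i$. We claim that

$$\mathrm{rk}(z_i+z_i',z_{-i})\ \ge\ \mathrm{rk}(z_i,z_{-i})+\mathrm{rk}(z_i',z_{-i}). \tag{4}$$

Two dense open sets intersect. Hence there are configurations of sizes $z_i$ and $z_i'$, and a *single* choice for the other coordinates, that attain both terms on the right.

Place the two configurations of coordinate $i$ in the two summands of $\mathbb R^{t_i}\oplus\mathbb R^{t_i'}$. The result has size $z_i+z_i'$. Its spaces are $V_{i,v}\oplus V'_{i,v}$ for all $v$, including $v=0$. The space in (3) is therefore the direct sum of the two optimal spaces, which proves (4).

**Step 3: rational arguments.** Let $\mu$ be rational, and let $N\ge1$ be an integer with $N\mu$ integral. Put

$$\Psi_N(\mu)=N^{-P}\,\mathrm{rk}\big((N,N\mu_1),\dots,(N,N\mu_P)\big)\in[0,1].$$

Applying (4) in each coordinate gives $\Psi_{mN}\ge\Psi_N$ for all integers $m\ge1$. Thus $\Psi_*(\mu):=\sup_N\Psi_N(\mu)$ equals $\lim_n\Psi_{n!}(\mu)$. It is nondecreasing in $\mu$.

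Suppose that $\mu$ and $\mu'$ differ only in coordinate $i$, and let $\lambda=j/m\in[0,1]$. At scale $mN$, the size of coordinate $i$ for $\lambda\mu+(1-\lambda)\mu'$ is $j(N,N\mu_i)+(m-j)(N,N\mu_i')$. Every other size is $m$ times its value at scale $N$. So (4) gives

$$\Psi_{mN}\big(\lambda\mu+(1-\lambda)\mu'\big)\ge\lambda\Psi_N(\mu)+(1-\lambda)\Psi_N(\mu').$$

Hence $\Psi_*$ is separately concave for rational convex combinations.

**Step 4: real arguments.** Set $\Psi(\mu)=\sup\{\Psi_*(\nu):\nu\text{ rational},\ 0\le\nu\le\mu\}$. This function is nondecreasing. It is Borel because it is a countable supremum of Borel functions.

Let $\mu,\mu'$ differ only in coordinate $i$, and let $\lambda\in[0,1]$. Take rational $\nu\le\mu$ and $\nu'\le\mu'$. Replacing their other coordinates by the entrywise maximum, we may assume that $\nu_{-i}=\nu'_{-i}$. Take nonnegative rationals $\lambda_1\le\lambda$ and $\lambda_2\le1-\lambda$. The point $(\lambda_1\nu_i+\lambda_2\nu_i',\nu_{-i})$ is a rational convex combination of $\nu$, $\nu'$ and $(0,\nu_{-i})$, and it lies below $\lambda\mu+(1-\lambda)\mu'$. Since $\Psi_*\ge0$,

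$$\Psi\big(\lambda\mu+(1-\lambda)\mu'\big)\ge\lambda_1\Psi_*(\nu)+\lambda_2\Psi_*(\nu').$$

Taking suprema proves (a).

**Step 5: boundary values.** For (b), let $\mu_i=\delta_{a_i}$. When $a_i\ne0$, choose its $N$ vectors to be a basis. Then $V_{i,a_i}=\mathbb R^N$ for all $i$, so $\Psi_N(\mu)=1$.

For (c), let $\nu\le\mu$ be rational. Each coordinate now has at most $N$ vectors in $\mathbb R^N$. By density, some optimal configuration has linearly independent vectors in every coordinate. Complete them to bases, and label the added vectors $0$. The space in (3) is spanned by exactly those basis tensors whose sequence of labels lies in $A^\uparrow$. So $\Psi_N(\nu)$ is the probability of $A^\uparrow$ under the product law given by $\nu$. Since $A^\uparrow$ is closed upwards for $\preceq$, this is at most its probability under $\mu$. ∎

### A.2 Proof of Theorem 1

If $\theta\preceq g$ and $0\notin B$, then $\theta_i\in B$ implies $g_i\in B$. So (ii) implies (i). Now assume (i), and fix a trainer.

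**Step 1: a supermartingale.** Let $\mathcal C$ be a finite Borel partition of $\mathbb R\setminus\{0\}$, used for every coordinate. Write $[y]$ for the cell containing $y$, with $[0]=0$. Define vectors $h_{i,t}(x)\in[0,1]^{\mathcal C}$ by $h_{i,T}(x)=\delta_{[\pi_i(x)]}$ and

$$h_{i,t}(x)(v)=\sup_u\int h_{i,t+1}(x')(v)\,K_{i,t}(x,u;dx').$$

These functions are measurable because there are countably many signals.

Fix a cell $v$ and $\eta>0$. The solo trainer that always sends the first signal within $\eta$ of this supremum reaches $v$ with probability at least $h_{i,0}(x_i^0)(v)-T\eta$. So (i) gives

$$h_{i,0}(x_i^0)(v)\le\gamma_i(v). \tag{5}$$

Fix $A\subset(\mathcal C\cup\{0\})^P$, take $\Psi$ from Lemma 1, and put $H_t=(h_{i,t}(x_i^t))_{i\le P}$. Condition on the seed and on the states up to time $t$. The $P$ components of $H_{t+1}$ are then independent, and their means are entrywise at most the components of $H_t$. Apply Jensen's inequality to one component at a time, and then use monotonicity. This gives $\mathbb E\Psi(H_{t+1})\le\mathbb E\Psi(H_t)$. By Lemma 1 and (5),

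$$\mathbb P([\theta]\in A)\le\mathbb E\Psi(H_T)\le\Psi(H_0)\le\mathbb P([g]\in A^\uparrow). \tag{6}$$

**Step 2: a discrete coupling.** We use the weighted form of Hall's theorem (Strassen, 1965). It says that two laws on finite sets have a coupling supported on a given relation if and only if every set has at most as much mass as its neighbourhood. By (6), there is therefore a coupling with $[\theta]\preceq[g]$. Sampling $\theta$ and $g$ from their conditional laws given the cells lifts it to a coupling of $\theta$ and $g$.

**Step 3: refinement.** Choose a partition in which every cell meeting $[-n,n]$ has diameter at most $1/n$. Under the resulting coupling, $\min(|\theta_i|,|\theta_i-g_i|)\le1/n$ unless $|\theta_i|>n$. These couplings have fixed marginals, so they are tight. In any weak limit, $\min(|\theta_i|,|\theta_i-g_i|)=0$ almost surely for all $i$. That is, $\theta\preceq g$. ∎

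## B Proofs for Specific Training Rules

Corollaries 2 and 3 allow real signals, which we reduce to rational ones as follows. The trainer can read the noise off the states. It can therefore compute the signals of the exact run, and send rational approximations that obey the same bounds. The outputs converge to the exact output. The coupling passes to the limit by tightness, since $\preceq$ is a closed relation.

We also use the following bound, obtained by maximizing the ratio of the two densities:

$$\mathcal N(m,s^2)\ \le\ \frac{s'}{s}\exp\Big(\frac{m^2}{2(s'^2-s^2)}\Big)\,\mathcal N(0,s'^2)\qquad(s'>s). \tag{7}$$

### B.1 Proof of Corollaries 1 and 2

Every subnetwork of $g$ is admissible for $\mathrm{Train}(\rho)$, which gives the first inequality of Corollary 1. For the second, thin at rate $\rho/q$, and let the trainer set each survivor to any value in $Q\cup\{0\}$. Each nonzero value is reached with probability at most $\rho/q$, which is its probability under $g$. Apply Theorem 1 to the trainer that minimizes $L$. Equality holds for $L(\theta)=-\#\{i:\theta_i=v\}$, for any fixed $v\in Q$.

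For Corollary 2, use one round after thinning. Its signal either deletes the weight or specifies $w_i$. Away from zero, the law of a survivor is at most $\gamma_i/p$. This holds by symmetry in (a), by comparing densities in (b), and by (7) in (c). So (i) holds. ∎

### B.2 Proof of Corollary 3

By Theorem 1, it suffices to bound the law of one surviving weight by $\gamma_i/p$. Realize $\theta^0$ by running (2) from time $-\infty$ with zero signal. Index the rounds by their *age* $n=T-1-t$. Then

$$\theta^T=\sum_{n\ge0}a^n\Big((1-a)u_n+\sqrt{1-a^2}\,\xi_n\Big).$$

After fixing the seed, $u_n$ depends only on noise of age greater than $n$.

Let $I_j=\{2^j-1,\dots,2^{j+1}-2\}$ for $j\ge0$. Let $Y_j$ be the sum of the noise terms with age in $I_j$ and the drift terms with age in $I_{j+1}$. Add the drift of age $0$ to $Y_0$. Then $\theta^T=\sum_jY_j$.

Put $z_j=2^j\log(1/a)$ and $y_j=e^{-z_j}$. The noise older than $I_j$ determines $Y_{j+1},Y_{j+2},\dots$ and the drift in $Y_j$. Given that noise, $Y_j$ is Gaussian with standard deviation $s_j=a^{-1}y_j(1-y_j^2)^{1/2}$. The drift from $I_{j+1}$ is at most $\kappa a^{-1}y_j^2(1-y_j^2)$ in absolute value. So the conditional mean of $Y_j$ is at most $\rho_js_j$ in absolute value, where

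$$\rho_j=\kappa\min\big(\sqrt{2z_j},\,e^{-z_j}\big)+\kappa\sqrt{1-a}\;\mathbf 1_{j=0}.$$

By (7), the conditional law of $Y_j$ is at most

$$e^{\rho_j}\,\mathcal N\big(0,(1+\rho_j)s_j^2\big). \tag{8}$$

Note that $\sum_js_j^2=1$, and that only finitely many $Y_j$ contain any drift. We may therefore apply (8) successively, from older blocks to newer ones.

**Case (a).** Splitting the sum at $z_j=1/2$ gives

$$\sum_j\rho_j\le\kappa\Big(1+\sum_{n\ge0}2^{-n/2}+\sum_{n\ge0}e^{-2^{n-1}}\Big)\le6\kappa .$$

Also $\rho_j\le2\kappa$. By (8), the law of $\theta^T$ is at most $e^{6\kappa}\mathcal N(0,v)$ for some $v\in[1,1+2\kappa]$. Comparing densities, $\mathcal N(0,v)\le e^\kappa\mathcal N(0,1+2\kappa)$. This proves (a).

**Case (b).** Suppose first that $z_0\le1/(2\kappa^2)$, and let $J$ be the last index with $z_J\le1/(2\kappa^2)$. Since $1-a\le z_0$, we have $\rho_j\le2$ for $j\le J$, and $\sum_{j\le J}\rho_j\le5$. Moreover,

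$$\sum_{j\le J}s_j^2\ge1-e^{-2z_J}\ge\frac1{4\kappa^2}.$$

Put $Y=Y_0+\dots+Y_J$. Given the older noise, (8) bounds the law of $Y$ by $e^5\mathcal N(0,v)$ for some $v\in[1/(4\kappa^2),3]$. If instead $z_0>1/(2\kappa^2)$, the same bound holds with $Y=\sqrt{1-a^2}\,\xi_0$.

In both cases $\theta^T=Y+N+W$, where $N$ and $W$ are determined by the older noise. Here $N$ is a centred Gaussian of variance at most $1$, and $|W|\le\kappa$. For every $x$ we have $(x-W)^2\ge x^2/(1+\kappa^2)-1$. So the density of $\theta^T$ at $y$ is at most

$$C\kappa\,\mathbb E\exp\Big(-\frac{(y-N)^2}{6(1+\kappa^2)}\Big)\le C\kappa\exp\Big(-\frac{y^2}{14\kappa^2}\Big).$$

Its law is therefore at most $C\kappa^2\mathcal N(0,7\kappa^2)$. ∎

## C Additional Material on the Subset-Sum Problem

### C.1 Proof of Theorem 3

Call each of the samples $X_1,\dots,X_n$ *available* independently with probability $1/2$. We first look for a signed sum of available samples that is close to $z$.

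Put $\beta=1/(2kM)$, and form $k$ disjoint batches of $m=\lceil8kM(D+\log(k/\delta))\rceil$ samples. Scan each batch in order. After $t$ steps, let $\Gamma_t$ be the set of points within $\epsilon/k$ of a $\{-1,0,1\}$-combination of the samples kept so far in that batch. Keep the next sample if it is available and lies outside $\Gamma_t$.

The kept samples are $(\epsilon/k)$-dissociated, as one sees from the last nonzero coefficient of any combination. So their number $N_t$ never exceeds $D$.

Let $U_t=2^{-N_t}\mathbf 1\{\mu(\Gamma_t^c)>\beta\}$. The sets $\Gamma_t$ increase. While $\mu(\Gamma_t^c)>\beta$, the next sample is kept with probability at least $\beta/2$. Hence $\mathbb EU_{t+1}\le(1-\beta/4)\,\mathbb EU_t$, and

$$\mathbb P\big(\mu(\Gamma_m^c)>\beta\big)\le2^De^{-m\beta/4}\le\delta/k .$$

So with probability at least $1-\delta$, the final sets $\Gamma^{(1)},\dots,\Gamma^{(k)}$ of all batches have measure at least $1-\beta$. Fix such sets. Then $\sum_j\mathbb P(Y_j\notin\Gamma^{(j)})\le kM\beta=1/2$, so some outcome has $Y_j\in\Gamma^{(j)}$ for all $j$ and $\sum_jY_j=z$. Thus $z$ is within $\epsilon$ of a $\{-1,0,1\}$-combination of available samples.

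Now condition on the $X_i$. Apply Corollary 1 with $Q=\{\pm1\}$, $\rho=1$ and $L(\theta)=\|z-\sum_i\theta_iX_i\|$, and then average over the $X_i$. For independent random signs $g_i$, some subset of the vectors $g_iX_i$ has its sum within $\epsilon$ of $z$ with probability at least $1-\delta$. By symmetry, these vectors have the same joint law as the $X_i$. ∎

### C.2 Approximating All Targets at Once

> **Lemma 2.** Let $\Phi$ be a random vector in $\mathbb R^d$ with $\mathbb E\Phi\Phi^\top=I$ and $\|\Phi\|_2^2\le\Lambda$, where $\Lambda$ is an integer. Let $a\sim\mathcal U([-1,1])$ be independent of $\Phi$. If $n\ge C_0\Lambda^6\log\frac{\Lambda}{\epsilon\delta}$, then with probability at least $1-\delta$, every $z$ with $\|z\|_2^2\le\Lambda$ is within $\epsilon$ of a subset sum of $n$ independent copies of $a\Phi$. Here $C_0\ge1$ is universal.

*Proof.* Fix $z$. Put $m=16\Lambda^2$ and $t=1/(8\Lambda)$. Take independent copies $\Phi_j$, indexed by two disjoint sets of size $m$. For each of these sets $J$, let $\Sigma_J=\sum_{j\in J}\Phi_j\Phi_j^\top$. Then

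$$\mathbb E\|\Sigma_J/m-I\|_F^2\le\Lambda^2/m=1/16 .$$

By Markov's inequality, with probability at least $1/2$ both matrices have least eigenvalue at least $m/2$. Condition on this event.

Draw independent $\zeta_j\sim\mathcal U([-t,t])$. For $j\in J$, with $J'$ the other index set, define

$$a_j=\zeta_j+\Phi_j^\top\Sigma_J^{-1}\Big(\frac z2-\sum_{j'\in J'}\zeta_{j'}\Phi_{j'}\Big).$$

Summing over both sets gives $\sum_ja_j\Phi_j=z$. Also $|a_j|\le t+\Lambda/m+2t\Lambda<1$.

Given all the $\Phi$'s and the $\zeta$'s of the other set, $a_j$ is uniform on an interval of length $2t$ inside $[-1,1]$. The earlier conditioning costs a factor of at most $2$. So the law of $a_j\Phi_j$ is at most $16\Lambda$ times the law of $a\Phi$. Theorem 3 therefore applies with $k=32\Lambda^2$ and $M=16\Lambda$.

It remains to bound $D$, which we do by the classical pigeonhole argument for distinct subset sums. The $2^D$ subset sums of an $\eta$-dissociated sequence are $\eta$-separated and have norm at most $D\sqrt\Lambda$. Comparing volumes gives $2^D\le(1+2D\sqrt\Lambda/\eta)^d$. Since $d=\mathbb E\|\Phi\|_2^2\le\Lambda$, the choice $\eta=\epsilon/(2k)$ yields $D\le C\Lambda\log(\Lambda/\epsilon)$.

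Finally, take an $(\epsilon/2)$-net of the targets with at most $(1+4\sqrt\Lambda/\epsilon)^d$ points. Apply Theorem 3 with accuracy $\epsilon/2$ to each point, and take a union bound. ∎

The case $\Phi\equiv1$ recovers Lueker's bound up to a constant.

## D Proof of Theorem 4

Put $K=2kR^4$, $\tau=\epsilon K^{-l}$ and $\delta'=\delta/(lkR^3)$. Then

$$\log\frac1{\tau\delta'}\le\log\frac1{\epsilon\delta}+2l\log(2kR^4).$$

We also have $l\log k\le k/(4C_0)+l\log(4C_0l)$. So if the constant in the definition of $k$ is large enough,

$$k\ge C_0\log\frac1{\tau\delta'}. \tag{9}$$

Assign to each target channel its own group of source channels. Groups have size $k_1$ in layer $1$, size $k$ in layers $2,\dots,l-1$, and size $1$ in layer $l$.

A *problem* consists of a group in a layer $i\ge1$, a source channel in layer $i+1$, and a map $b\in\mathcal B_i$. It involves one coefficient $a_j$ for each member $j$ of the group. There are at most $lkR^3$ problems, and they involve disjoint sets of coefficients. We solve each one, for all targets at once, with probability at least $1-\delta'$. A union bound then gives the stated probability.

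Let $e_i$ be the largest error, over all inputs, between the pre-activation of a source channel in layer $i$ and that of its target channel.

**The first layer.** In the group of target channel $v$, keep only the $r$ prescribed coefficients. Its members then compute $\varphi_{w_j}:=\varphi^v_{w_j}$, for independent uniform $w_j\in[-1,1]^r$.

Suppose that $\varphi_w(x)$ is within $\eta\le1$ of a polynomial $\psi_w(x)$ in $w$ of total degree at most $\Delta$, uniformly in $w$ and $x$. Put $d=\binom{r+\Delta}\Delta$. Let $\Phi(w)\in\mathbb R^d$ list the orthonormal product Legendre polynomials of total degree at most $\Delta$. The one with multi-index $\nu$ is bounded by $\prod_s\sqrt{2\nu_s+1}\le\prod_s(\nu_s+1)\le d$. So Lemma 2 applies with $\Lambda=d^3$.

By (9), a group of $k_1=\lceil d^Ck\rceil$ members is large enough, and we prune any others. With probability at least $1-\delta'$, for every $\alpha\in[-1,1]$ and $w\in[-1,1]^r$ there is a set $S$ such that

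$$\omega:=\sum_{j\in S}a_j\Phi(w_j)-\alpha\Phi(w)\quad\text{satisfies}\quad\|\omega\|_2\le\tau .$$

By orthonormality, for $w'$ uniform on the cube,

$$\sum_{j\in S}a_j\psi_{w_j}(x)-\alpha\psi_w(x)=\mathbb E_{w'}\big[\psi_{w'}(x)\,\langle\omega,\Phi(w')\rangle\big].$$

The right side has norm at most $2R\tau$. Hence, provided that $(k_1+1)\eta\le\tau$,

$$\Big\|\sum_{j\in S}a_j\varphi_{w_j}(x)-\alpha\varphi_w(x)\Big\|\le3R\tau\qquad\text{for all inputs }x. \tag{10}$$

In case (a) we can take $\eta=0$, so the proviso holds.

In case (b), $\sigma_1$ extends holomorphically to a complex neighbourhood of the compact set of possible pre-activations. So $w\mapsto\varphi_w(x)$ is holomorphic and bounded on a fixed product of Bernstein ellipses, uniformly in $x$. By Cauchy's estimate, its Chebyshev coefficients decay geometrically in the total degree. Thus $\eta\le A\lambda^\Delta$, where $A$ and $\lambda<1$ depend only on the architecture of the first layer. We have $d\le(\Delta+1)^r$, and $\tau\ge e^{-k}$ by (9). So the proviso holds when $\Delta$ is a large enough multiple of $k$. The required group size is then at most $(C'k)^{Cr}$.

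Summing (10) over the target channels of layer $1$ and over $b\in\mathcal B_1$ gives $e_2\le3R^4\tau\le K\tau$.

**Later layers.** Let $2\le i<l$, and assume that $e_i\le K^{i-1}\tau$, which is at most $1$. Each member $j$ of the group of target channel $u$ outputs some $\hat x_j$ with $\|\hat x_j-x_u^i\|\le Re_i$.

Apply Lemma 2 with $\Phi\equiv1$, which (9) allows. With probability at least $1-\delta'$, every $\alpha\in[-1,1]$ is within $\tau$ of some sum $\sum_{j\in S}a_j$. For this set $S$,

$$\Big\|\sum_{j\in S}a_j\hat x_j-\alpha x_u^i\Big\|\le R\tau+kRe_i .$$

Summing over $u$ and over $b\in\mathcal B_i$ gives $e_{i+1}\le R^4(\tau+ke_i)\le K^i\tau$.

By induction, $e_l\le K^{l-1}\tau\le\epsilon$. Only basis coefficients were pruned, so the subnetwork is $G$-equivariant. ∎
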